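# When Is Censoring Free? An Exact Threshold for the Data-driven Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when $n$ sales observations, censored by past inventory levels, give a newsvendor exactly the same minimax regret as $n$ fully observed demands. Scale demand to $[0,1]$ and sort the past inventories as $x_1\le\dots\le x_n$. Suppose that they are bounded away from zero and that a fixed positive fraction equal one. For every sufficiently large $n$, we prove that the two minimax values coincide on a given interval of critical fractiles if and only if $x_i\ge i/n$ for all $i$. Neither the equality nor the condition has an error term. Consequently, asymptotically half of the inventory needed to observe demand fully is necessary and sufficient to retain its minimax value. At a single fractile the threshold oscillates with $n$, and for symmetric costs it depends on parity. We construct a deterministic minimax policy that uses only sales, and show that Kaplan–Meier and randomized order-statistic policies cannot in general match it.

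## 1 Introduction

A newsvendor commits to a stock level before seeing demand, and pays for each unit left over and each unit short. When the demand distribution is unknown, the order must be computed from past records. A natural measure of their worth is the minimax regret, the smallest excess cost that a policy using them can guarantee for every distribution.

Records usually contain sales, which reveal demand only up to the stock on hand. A firm can remove this censoring by always stocking the largest possible demand, but doing so is expensive. Kumar and Mouchtaki (2026) showed numerically that much less can nearly suffice. In one of their instances, five uncensored observations out of fifty bring worst-case regret within $5.3\%$ of the uncensored minimax value. They leave open whether the gaps they observe come from their policy class or from lost information.

This raises a different question. Can the gap be *exactly zero*, even though most observations are subject to censoring? If so, which inventory histories have this property?

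### 1.1 Main Contributions

**An exact threshold.** Call a history of inventories *lossless* if its minimax regret equals that of equally many uncensored observations. Theorem 1 characterizes this property for large $n$, under a regularity condition on the lowest and highest inventories.

> *A history is lossless on an interval of critical fractiles if and only if its $i$-th smallest inventory is at least $i/n$, that is, its empirical distribution stochastically dominates the uniform distribution.*

Table 1 gives the resulting cost of data collection. For example, stocking one half in half of the periods and one in the others loses nothing.

| Number of inventory levels | 1 | 2 | 3 | 5 | unrestricted |
|---|---|---|---|---|---|
| Least total inventory | $n$ | $3n/4$ | $2n/3$ | $3n/5$ | $(1/2+o(1))n$ |

*Table 1: Cheapest lossless histories for large $n$, taken divisible by the number of levels when that number is fixed.*

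**An arithmetic effect.** At a single fractile, the threshold falls by an amount of the same order as the randomization in the uncensored minimax policy (Theorems 2 and 3). Suppose that costs are symmetric and that the firm stocks either $0.8$ or $1$. For large odd $n$, losslessness requires exactly $\lceil n/5\rceil$ uncensored observations. For large even $n$, $0.12n+3$ suffice.

**A minimax policy.** Our policy compares different observations with different thresholds and pools the results in one count. It departs from this rule only when it detects enough demand in the interior of the support. A new policy is needed: whenever the uncensored minimax policy does not randomize, no policy in the class optimized by Kumar and Mouchtaki attains its value under any censoring (Proposition 1).

### 1.2 Related Literature

With fully observed demand, Levi et al. (2015) bound the regret of sample average approximation, and Besbes and Mouchtaki (2023) find an exactly minimax policy for relative regret. Kumar and Mouchtaki (2026) prove the additive counterpart, which is our benchmark.

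For sequential learning from sales, Huh et al. (2011) establish consistency of a Kaplan–Meier policy, and Besbes and Muharremoglu (2013) compare regret rates with and without censoring. Offline, Ban (2020) develops asymptotic inference, Fan et al. (2022) bound sample complexity, and Hssaine and Sinclair (2024) quantify the loss from an unobserved tail. Han et al. (2026), Qin et al. (2026) and Chen et al. (2026) study coverage and identification over several periods. These results concern rates or large-sample limits. In a general estimation setting, Zhu et al. (2026) ask when a reduced experiment preserves the asymptotic minimax constant. Closest to us, Kumar and Mouchtaki (2026) evaluate censored-data policies exactly and optimize within a class. We instead determine when two finite-sample minimax values, each taken over all policies, are equal.

Our proofs adapt two earlier ideas. Schlag (2006) and Stoye (2009) convert bounded outcomes into Bernoulli variables to obtain minimax treatment rules. Hoeffding (1956) showed that making success probabilities unequal, at a fixed mean, concentrates a Bernoulli sum. We stratify the conversion so that it can be computed from sales, and use a quantitative local form of Hoeffding's comparison.

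## 2 Model

**Notation.** Write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Let $\Phi$ and $\varphi$ be the standard normal CDF and density. We fix an interval $Q=[q_1,q_2]\subset(0,1)$ with $q_1<q_2$ and a number $\eta\in(0,1/2)$. Constants, asymptotic notation and the phrase "large $n$" depend only on $Q$ and $\eta$.

Demand has CDF $F$ on $[0,1]$. The unit underage and overage costs are $q$ and $1-q$. Put
$$\ell(h,u)=hu+(-h)_+,\qquad h\in\mathbb R,\ u\in[0,1],$$
so that $0\le\ell(h,u)\le|h|$. The expected cost has slope $F-q$, so the regret of ordering $a$ is
$$R(a,F)=\int_0^1\ell\big(F(z)-q,\mathbf 1\{z<a\}\big)\,dz.\tag{1}$$
This representation is used by Besbes et al. (2023) and Kumar and Mouchtaki (2026).

A *design* $\boldsymbol x$ is a list $0\le x_1\le\dots\le x_n\le1$. Demands $D_1,\dots,D_n$ are i.i.d. from $F$. A policy sees the design, the sales $\min\{D_i,x_i\}$ and the indicators $\mathbf 1\{D_i\le x_i\}$. It returns a possibly randomized order $A\in[0,1]$. Define
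$$V(\boldsymbol x)=\inf_A\sup_F\mathbb E\,R(A,F),\qquad V_n=V(1,\dots,1).$$
Censored records are functions of the demands, so $V(\boldsymbol x)\ge V_n$.

**Definition 1.** A design is *lossless at $q$* if $V(\boldsymbol x)=V_n$. It is *regular* if $x_1\ge\eta$ and at least $\eta n$ of its inventories equal $1$.

**The uncensored benchmark.** For real $\theta$, let
$$a_\theta(t)=\min\{1,(\theta-t)_+\},\qquad g_\theta(p)=\mathbb E\,a_\theta(\mathrm{Bin}(n,p)).$$
Let $V^+(\theta)$ and $V^-(\theta)$ be the maxima of $\ell(p-q,g_\theta(p))$ over $p\in[q,1]$ and $p\in[0,q]$, respectively. Theorem 5 of Kumar and Mouchtaki (2026) states that
$$V_n=\min_{0\le\theta\le n+1}\max\{V^+(\theta),V^-(\theta)\}.$$
Both functions are continuous. The first increases strictly from zero and the second decreases to zero. They therefore cross at a unique point $\theta_n=\theta_n(q)$, where both equal $V_n$. Let $p_+$ and $p_-$ be corresponding maximizers, and write
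$$a=a_{\theta_n},\quad g=g_{\theta_n},\quad r=\lfloor\theta_n\rfloor,\quad\lambda=\theta_n-r,\quad\tau=\min\{\lambda,1-\lambda\}.$$
The benchmark policy orders the $r$-th or the $(r+1)$-th smallest demand, with probabilities $1-\lambda$ and $\lambda$. Thus $\tau$ measures how much it randomizes.

Set $\sigma=\sqrt{q(1-q)}$, $s=\sigma/\sqrt n$ and $\psi(h)=|h|\Phi(-|h|)$. By log-concavity, $\psi$ has exactly two maximizers $\pm h_*$, where $h_*\approx0.752$. Its maximum is $c_*\approx0.170$.

**Lemma 1.** *Uniformly in $q\in Q$, we have $V_n/s\to c_*$, $p_\pm=q\pm(h_*+o(1))s$, and*
$$\theta_n=nq+\tfrac12+\tfrac16(2q-1)(1+2h_*^2)+o(1).$$

At $q=1/2$, symmetry gives $\theta_n=(n+1)/2$ exactly.

## 3 A Characterization of Lossless Designs

We first state the threshold and the two results behind it, and then derive its implications for exploration. All proofs are in the appendix.

### 3.1 The Threshold

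**Theorem 1.** *For large $n$, a regular design is lossless at every $q\in Q$ if and only if*
$$x_i\ge i/n\quad\text{for all }i\in[n].\tag{2}$$
*The "only if" direction does not require regularity.*

To treat a single fractile, put $y_j=(j-1)/n$ and define the *shortfall* at level $j$ by
$$e_j=\#\{i\ge j:\ x_i<j/n\}.$$
Condition (2) says that every shortfall is zero.

**Theorem 2 (Sufficiency).** *For large $n$ and $q\in Q$, a regular design is lossless at $q$ if*
$$e_j\le\tau n\,y_j(1-y_j)\quad\text{for all }j\in[n].\tag{3}$$
*The value $V_n$ is then attained by a deterministic policy that does not use stockout indicators.*

**Theorem 3 (Necessity).** *Suppose that a design is lossless at $q$.*

1. *For every $n$, if $\tau=0$, then (2) holds.*
2. *For large $n$ and $q\in Q$, every shortfall satisfies $e_j<1+C\tau n$.*
3. *For large $n$ and $q\in Q$, at least $\sqrt n/C$ inventories equal $1$.*

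*Here $C$ depends only on $Q$.*

Up to rounding, the largest admissible shortfall at an interior level is therefore of order $\tau n$. Part 3 shows that regularity cannot simply be deleted from Theorem 1, since the design $x_i=i/n$ itself is not lossless.

The intuition for (2) is as follows. The benchmark has two worst-case distributions on $\{0,1\}$, one penalizing large orders and the other small orders. Move a small mass $\varepsilon$ from $1$ to $y$. To avoid raising regret in either case, a policy must respond as if it had seen $n\varepsilon(1-y)$ additional zero demands. Only observations with inventory at least $y$ can register the change. When $\tau=0$, none of them can count for more than one zero without raising regret. Hence there must be at least $n(1-y)$ of them.

### 3.2 On the Amount of Exploration

**Corollary 1.** *The least total inventory $\sum_ix_i$ of a design that is lossless at every $q\in Q$ is $(1/2+o(1))n$. If at most $K$ distinct levels are allowed, it equals $n(K+1)/(2K)$ for all sufficiently large multiples $n$ of $K$.*

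For the heuristic that treats sales as demand, Kumar and Mouchtaki find numerically that an inventory budget is best spent entirely on uncensored observations. The conclusion changes when the policy is also optimized. A budget $B$ then buys the exact guarantee of $(2-o(1))B$ uncensored observations.

**Order-up-to setting.** Fix $x\in(0,1)$. Let $m_n$ be the least $m$ for which $n-m$ observations at inventory $x$ and $m$ at inventory $1$ are lossless at $q$.

**Corollary 2.** *For $q\in Q$ and all sufficiently large $n$,*
$$n(1-x)-C\tau n\ \le\ m_n\ \le\ \min\big\{\lceil n(1-x)\rceil,\ n(1-x)(1-\tau x)+3\big\}.$$
*In particular, $m_n=\lceil n(1-x)\rceil$ when $q=1/2$ and $n$ is large and odd. If $q=1/2$ or $q$ is irrational, then*
$$\liminf_n m_n/n\le(1-x)(1-x/2)<1-x=\limsup_n m_n/n.$$

## 4 On the Design of a Minimax Policy

Kumar and Mouchtaki (2026, Definition 3) consider *censoring-aware randomized order-statistic policies*. Such a policy selects $0$, $1$ or a sales order statistic. The law of the selected rank depends only on counts of the observable comparisons $\mathbf 1\{D_i\le x_j\}$. The class contains Kaplan–Meier.

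**Proposition 1.** *If $\tau=0$ and $x_1<1$, every policy in this class has worst-case regret strictly greater than $V_n$.*

On a lossless design, this gap is entirely due to the policy class. We now construct a policy that closes it. Throughout this section the design is regular and satisfies (3), and $n$ is large.

### 4.1 Reduction to Layers

Let $k=\lfloor\eta n\rfloor$. For an offset $v\in(0,1)$, define $n$ thresholds, which we call *layers*:
$$z_j=\begin{cases}vk/n,&j\le k,\\(j-1+v)/n,&k<j\le n-k,\\(n-k+vk)/n,&j>n-k.\end{cases}$$
The first $k$ layers coincide, as do the last $k$. Put
$$X_{ij}=\mathbf 1\{D_i\le z_j\},\qquad p_j=F(z_j),\qquad h_j=(p_j-q)/s,$$
with $X_{i0}=p_0=0$. Let $\bar p$ and $\bar h$ be the averages over $j\in[n]$, and let $d=h_n-h_1$.

If $i\ge j+e_j$, then $x_i>z_j$. For middle layers this follows from the definition of $e_j$, and for end layers it follows from regularity. In that case the $i$-th sale determines $X_{i1},\dots,X_{ij}$.

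A *layer rule* maps these observable indicators to numbers $u_1,\dots,u_n\in[0,1]$, where $u_j$ is the stocked fraction of layer $j$. Its loss is
$$L=\frac1n\sum_j\ell(h_j,u_j).$$

**Lemma 2.** *If a layer rule satisfies $\mathbb EL\le V_n/s$ for every $F$ and $v$, then the policy $A=\int_0^1\frac1n\sum_ju_j\,dv$ has worst-case regret at most $V_n$.*

### 4.2 The Policy

**The pooled rule.** Define
$$\omega_{ij}=\mathbf 1\{i\ge j+e_j\}+\mathbf 1\{i>n-e_j\},\qquad Y_i=\sum_j\omega_{ij}(X_{ij}-X_{i,j-1}),\qquad T=\sum_iY_i.$$
By (3), $e_1=0$ and $2e_j\le n-j+1$. Hence $\omega_{ij}=0$ unless $i\ge j+e_j$, and $T$ is observable. The $Y_i$ are independent and take values in $\{0,1,2\}$. Since $\sum_i\omega_{ij}=n-j+1$, summation by parts gives $\mathbb ET=n\bar p$.

The pooled rule stocks a total amount $a(T)$, filling layers from the bottom:
$$u_j=\min\{1,(n\,a(T)-j+1)_+\}.$$
Under (2), the count is simply $T=\sum_iX_{ii}$, so each observation is compared with its own layer. If demand takes only the values $0$ and $1$, then $T$ is the number of zero demands.

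**The anchored rule.** Pooling is unsuitable when $F$ varies substantially across layers. For that case, call the last $b=\lceil n^{3/4}\rceil$ observations the *pilot*. They are uncensored. Let $\tilde p_j$ be the pilot average of $X_{ij}$, and set
$$W=\{j:|\tilde p_j-q|\le n^{-1/3}\}.$$
For $j\notin W$, take $u_j=\mathbf 1\{\tilde p_j<q\}$.

If $W$ is nonempty, let $j_0=\min W$. Let $\hat p$ be the average of $X_{ij_0}$ over the non-pilot observations with $i\ge j_0+e_{j_0}$, and let $N$ be their number. For $j\in W$, take
$$u_j=\mathbf 1\big\{\hat p+\tilde p_j-\tilde p_{j_0}+\gamma_j\sigma/\sqrt N<q\big\}.$$
If $W=[n]$, set $\gamma_j=-\gamma$ on the first $k$ layers and $\gamma_j=\gamma$ on the last $k$. In all other cases set $\gamma_j=0$. The absolute constant $\gamma>0$ is chosen in Appendix B. Estimating different CDF increments from different subsamples is in the spirit of Fan et al. (2022). The shifts $\gamma_j$ ensure a strict improvement on the benchmark when $F$ is not flat.

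**The switch.** Our layer rule uses the anchored rule on the event
$$E=\{\tilde p_n-\tilde p_1>s/20\},$$
and the pooled rule otherwise.

### 4.3 Performance of the Two Rules

Let $G$ be the event that the pilot satisfies:

- **(G1)** $|\tilde p_j-p_j|\le n^{-1/3}$ for all $j$;
- **(G2)** $|(\tilde p_j-\tilde p_{j'})-(p_j-p_{j'})|\le sn^{-1/48}$ whenever $|p_j-p_{j'}|\le4n^{-1/3}$;
- **(G3)** $\big|\sum_{i>n-b}(Y_i-\mathbb EY_i)\big|\le n^{5/12}$.

By Hoeffding's tail bound, each inequality in (G1) and (G3) fails with probability $e^{-\Omega(n^{1/12})}$. By Bernstein's inequality, each one in (G2) fails with probability $e^{-\Omega(n^{1/24})}$. A union bound gives $\mathbb P(G^c)=O(n^{-10})$.

**Lemma 3.** *There is $c>0$ such that, for large $n$ and $d\le1/10$,*
$$\mathbb EL_{\rm pool}\le V_n/s-c\,d^2/n^2.$$
*Moreover, $\mathbb E[L_{\rm pool}\mid\text{pilot}]=\mathbb EL_{\rm pool}+o(1)$ uniformly on $G$.*

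**Lemma 4.** *There is $\kappa>0$ such that, for large $n$, we have $\mathbb E[L_{\rm anc}\mid\text{pilot}]\le V_n/s-2\kappa$ on $G\cap E$.*

The first bound in Lemma 3 has no additive approximation error, which is what makes an exact result possible. Its margin vanishes as $F$ becomes flat. The probability of a mistaken switch vanishes faster, so the margin pays for it.

## 5 Conclusion

For large samples and regular designs, sales are worth exactly as much as demand observations, in minimax regret over a range of costs, precisely when past inventories dominate the uniform distribution.

The result has three limitations. We have not computed the sample size beyond which sufficiency holds, so we make no such claim for the small instances of Kumar and Mouchtaki. When $\tau>0$, we determine the admissible shortfall only up to constant factors. Finally, we do not know the weakest regularity condition. We assume a positive fraction of uncensored observations, but prove only that order $\sqrt n$ are necessary.

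## References

Ban, G.-Y. (2020). Confidence intervals for data-driven inventory policies with demand censoring. *Operations Research* 68(2), 309–326.

Besbes, O., Ma, W. and Mouchtaki, O. (2023). From contextual data to newsvendor decisions: On the actual performance of data-driven algorithms. arXiv:2302.08424.

Besbes, O. and Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science* 69(10), 5848–5865.

Besbes, O. and Muharremoglu, A. (2013). On implications of demand censoring in the newsvendor problem. *Management Science* 59(6), 1407–1424.

Chen, J., Jin, S. and Qin, H. (2026). The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

Fan, X., Chen, B. and Zhou, Z. (2022). Sample complexity of policy learning for inventory control with censored demand. SSRN 4178567.

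Han, Y., Fan, X., Zhang, J. and Zhou, Z. (2026). Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27(3), 713–721.

Hssaine, C. and Sinclair, S. R. (2024). The data-driven censored newsvendor problem. arXiv:2412.01763.

Huh, W. T., Levi, R., Rusmevichientong, P. and Orlin, J. B. (2011). Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research* 59(4), 929–941.

Kumar, R. and Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, version of October 8, 2026.

Levi, R., Perakis, G. and Uichanco, J. (2015). The data-driven newsvendor problem: New bounds and insights. *Operations Research* 63(6), 1294–1306.

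Qin, H., Simchi-Levi, D. and Zhu, R. (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Schlag, K. H. (2006). ELEVEN: Tests needed for a recommendation. Working paper, European University Institute.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics* 151(1), 70–81.

Uspensky, J. V. (1937). *Introduction to Mathematical Probability*. McGraw-Hill.

Zhu, Y., Shao, J., Liu, D. and Hu, X. (2026). Resolution is not accessibility: Coupled minimax risk for reduced statistical experiments. arXiv:2611.02914.

## Appendix A. Proof of Lemma 1 and Auxiliary Estimates

**Proof of Lemma 1.** Take $\theta=nq+\frac12+\alpha$ with $\alpha$ bounded. The central limit theorem for bounded $h$, and Chebyshev's inequality for large $|h|$, give
$$\ell(h,g_\theta(q+sh))=\psi(h)+o(1)$$
uniformly in $h$. Hence $V^\pm(\theta)/s\to c_*$, and the maximizers are $q\pm(h_*+o(1))s$.

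We use the Edgeworth expansion of the binomial law (Uspensky, 1937, Chapter VII). Uniformly over integers $t$ and over $p$ in a compact subset of $(0,1)$,
$$\mathbb P(\mathrm{Bin}(n,p)\le t)=\Phi(\xi)+\frac{(1-2p)(1-\xi^2)\varphi(\xi)}{6\sqrt{np(1-p)}}+O(1/n),\qquad\xi=\frac{t+\frac12-np}{\sqrt{np(1-p)}}.$$
The map $\theta\mapsto g_\theta(p)$ interpolates linearly between the values $\mathbb P(\mathrm{Bin}(n,p)\le\theta-1)$ at integers. It therefore has the same expansion with $t=\theta-1$. For $p=q+sh$ with $h$ bounded,
$$\xi=-h+\frac{\alpha+(1-2q)h^2/2}{\sigma\sqrt n}+O(1/n),$$
and so
$$g_\theta(q+sh)=\Phi(-h)+\frac{\varphi(h)}{\sigma\sqrt n}\Big(\alpha+\frac{(1-2q)(1+2h^2)}6\Big)+O(1/n).$$
Put $\alpha_q=(2q-1)(1+2h_*^2)/6$. Evaluating at the maximizers gives an upper bound, and evaluating at $\pm h_*$ gives a matching lower bound:
$$V^\pm(\theta)/s=c_*\pm\frac{h_*\varphi(h_*)}{\sigma\sqrt n}\big(\alpha-\alpha_q+o(1)\big).$$
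For each fixed $\varepsilon>0$, the difference $V^+-V^-$ thus changes sign between $\alpha_q-\varepsilon$ and $\alpha_q+\varepsilon$ once $n$ is large enough. This locates $\theta_n$, and the first paragraph gives the other claims. ∎

Write $\nabla^2f(t)=f(t+2)-2f(t+1)+f(t)$.

**Lemma 5.** *Let $S$ be a sum of $n-o(n)$ independent variables with values in $\{0,1,2\}$. Suppose that, uniformly over the summands, the value $1$ has probability $q+o(1)$ and the value $2$ has probability $o(1)$. For real $\theta$, put $h=(\mathbb ES-\theta)/(\sigma\sqrt n)$. Uniformly in $\theta$,*
$$\mathbb Ea_\theta(S)=\Phi(-h)+o(1),\quad\mathbb P(S=\lfloor\theta\rfloor)=\frac{\varphi(h)+o(1)}{\sigma\sqrt n},\quad\mathbb E\nabla^2a_\theta(S)=\frac{h\varphi(h)+o(1)}{\sigma^2n}.$$

**Proof.** Since $\operatorname{Var}S=\sigma^2n(1+o(1))$, the first claim is the central limit theorem.

Each summand takes both $0$ and $1$ with probabilities bounded away from zero. Thus $|\mathbb Ee^{i\zeta S}|\le e^{-cn\zeta^2}$ for $|\zeta|\le\pi$. Let $f$ be the mass function of $S$. Rescale $\zeta$ by $\sigma\sqrt n$ in the Fourier inversion formulas for $f(t)$ and $f(t+1)-f(t)$. The second formula has the extra factor $e^{-i\zeta}-1$. With $\xi=(t-\mathbb ES)/(\sigma\sqrt n)$, dominated convergence gives, uniformly in $t$,
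$$\sigma\sqrt n\,f(t)=\varphi(\xi)+o(1),\qquad\sigma^2n\,\big(f(t+1)-f(t)\big)=\varphi'(\xi)+o(1).$$
Finally, for $t=\lfloor\theta\rfloor$, the quantity $\mathbb E\nabla^2a_\theta(S)$ is a convex combination of $f(t-1)-f(t-2)$ and $f(t)-f(t-1)$. ∎

Both remaining appendices use the function
$$\Gamma(u,y)=u(1-y)-(u-y)_+=\min\{u,y\}\,(1-\max\{u,y\}),\qquad u,y\in[0,1].$$
It satisfies
$$\min\{u,1-u\}\,y(1-y)\le\Gamma(u,y)\le\min\{u,1-u\}.\tag{4}$$

## Appendix B. Proof of Theorem 2

**Proof of Lemma 2.** Fix the data. If $(j,v)$ is uniform on $[n]\times(0,1)$, then $z_j$ is uniform on $[0,1]$. Let $u(z)$ be the conditional mean of $u_j$ given $z_j=z$. Then $0\le u\le1$ and $\int_0^1u=A$. Because $F$ is nondecreasing, $\int_0^AF\le\int_0^1uF$. By (1),
$$R(A,F)\le\int_0^1\ell(F(z)-q,u(z))\,dz=s\int_0^1L\,dv.$$
Taking expectations proves the claim. ∎

**Proof of Lemma 3.**

*Step 1: An exact expression for the loss.* The pooled rule has $\frac1n\sum_{j'\ge j}u_{j'}=(a(T)-y_j)_+$. Also, $a(r)=\lambda$, and $a$ takes the value $0$ or $1$ at every other integer. Summation by parts gives
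$$L_{\rm pool}=\ell(\bar h,a(T))+\chi-H\,\mathbf 1\{T=r\},\tag{5}$$
where
$$\chi=\frac1n\sum_j(-h_j)_+-(-\bar h)_+,\qquad H=\sum_{j\ge2}(h_j-h_{j-1})\Gamma(\lambda,y_j)\in[0,d].$$
Note that $\chi=0$ unless $h_1<0<h_n$.

*Step 2: A first approximation.* Each $Y_i$ equals $X_{i1}$ except with probability at most $sd$. For bounded $\bar h$, Lemmas 1 and 5 therefore yield
$$\mathbb EL_{\rm pool}=\psi(\bar h)+\chi+o(1).\tag{6}$$
For large $|\bar h|$, Chebyshev's inequality bounds the expectations of the two random terms in (5) by $O(1/|\bar h|)$. Thus (6) is uniform in $\bar h$.

Conditioning on a pilot in $G$ removes $o(n)$ summands and, by (G3), shifts the mean of $T$ by $o(\sqrt n)$. So (6) also holds conditionally. This proves the second claim.

If $h_1<0<h_n$, then $L_{\rm pool}\le\max_j|h_j|\le1/10<c_*$. Otherwise $\chi=0$. If in addition $|\bar h|\notin[1/2,9/10]$, then (6) is below $c_*$ by a fixed amount. Since $V_n/s\to c_*$, the first claim holds in both cases. It remains to treat $\chi=0$ and $|\bar h|\in[1/2,9/10]$.

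*Step 3: Comparison with a binomial count.* Let $\pi_i=\mathbb EY_i$, which lies in $[p_1,p_1+2sd]\subset(0,1)$. Every sum $S$ in this step has at least $n-2$ summands and mean $n\bar p+O(1)$. Lemma 5 gives, uniformly over these sums,
$$\mathbb E\nabla^2a(S)=\frac{\bar h\varphi(\bar h)+o(1)}{\sigma^2n}.\tag{7}$$

Replace the $Y_i$ one at a time by independent Bernoulli variables with means $\pi_i$, and call the resulting sum $T'$. For any function $f$,
$$\mathbb Ef(Y_i)=f(0)+\pi_i(f(1)-f(0))+\mathbb P(Y_i=2)\nabla^2f(0).$$
By (3) and (4),
$$\sum_i\mathbb P(Y_i=2)=s\sum_{j\ge2}e_j(h_j-h_{j-1})\le nsH.$$
Together with (7), these imply
$$\bar h\big(\mathbb Ea(T)-\mathbb Ea(T')\big)\le\frac{\bar h^2\varphi(\bar h)+o(1)}{\sigma\sqrt n}\,H.\tag{8}$$

Next put $\beta_i=\pi_i-\bar p$, so that $\sum_i\beta_i=0$. For $t\in[0,1]$, let $T_t$ be a sum of independent Bernoulli variables with means $\bar p+t\beta_i$. Let $T_t^{ij}$ omit summands $i$ and $j$. Write $\partial_i$ for the derivative of $\mathbb Ea(T_t)$ in the $i$-th success probability. Multilinearity gives
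$$\partial_i-\partial_j=-t(\beta_i-\beta_j)\,\mathbb E\nabla^2a(T_t^{ij}).$$
Hence
$$\frac{d}{dt}\mathbb Ea(T_t)=\frac1n\sum_{i<j}(\beta_i-\beta_j)(\partial_i-\partial_j)=-\frac tn\sum_{i<j}(\beta_i-\beta_j)^2\,\mathbb E\nabla^2a(T_t^{ij}).$$
Integrate, using (7) and $\sum_{i<j}(\beta_i-\beta_j)^2=n\sum_i\beta_i^2$. This gives
$$\bar h\big(\mathbb Ea(T')-g(\bar p)\big)=-\frac{\bar h^2\varphi(\bar h)+o(1)}{2\sigma^2n}\sum_i\beta_i^2.\tag{9}$$

*Step 4: The margin.* Combine (5), (8), (9) and the estimate of $\mathbb P(T=r)$ in Lemma 5:
$$\mathbb EL_{\rm pool}\le\ell(\bar h,g(\bar p))-\frac{(1-\bar h^2)\varphi(\bar h)+o(1)}{\sigma\sqrt n}H-\frac{\bar h^2\varphi(\bar h)+o(1)}{2\sigma^2n}\sum_i\beta_i^2.$$
The first term is at most $V_n/s$ by the definition of $\theta_n$. The second is nonpositive for large $n$, because $\bar h^2\le0.81$. Finally, $Y_1=X_{11}$ and the last $k$ layers coincide, so $|\beta_1|=\bar p-p_1\ge sdk/n$. The third term is therefore at most $-cd^2/n^2$. ∎

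**Proof of Lemma 4.**

*Step 1: Choice of $\gamma$.* Put $\psi_t(h)=\ell(h,\Phi(-h-t))$. We claim that there are absolute constants $\gamma\in(0,1]$ and $\kappa_0>0$ with
$$\psi_{-\gamma}(h)+\psi_\gamma(h')\le2c_*-\kappa_0\quad\text{whenever }h'-h\ge1/40.\tag{10}$$
Let $U_\pm$ be the closed intervals of radius $1/100$ around $\pm h_*$. Outside their union, $\psi\le c_*-\varepsilon$ for some $\varepsilon>0$. Since $\psi_t\to\psi$ uniformly as $t\to0$, we can choose $\gamma$ with $|\psi_{\pm\gamma}-\psi|\le\varepsilon/3$.

If $h$ or $h'$ lies outside the union, the left side of (10) is at most $2c_*-\varepsilon/3$. Otherwise $h\in U_-$ and $h'\in U_+$. We have $\psi_{-\gamma}<\psi$ on $U_-$ and $\psi_\gamma<\psi$ on $U_+$, so compactness proves (10).

*Step 2: The loss of each layer.* Condition on a pilot in $G\cap E$. By (G1), layers outside $W$ have zero loss, so assume that $W$ is nonempty.

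The last $k$ layers coincide and the last $k$ observations are uncensored, so $j_0+e_{j_0}\le n-k+1$. Thus $N\ge k-b$, and $\nu=\sqrt{n/N}$ is bounded. By (G1), $p_{j_0}=q+o(1)$. Hence $\xi=\sqrt N(\hat p-p_{j_0})/\sigma$ is asymptotically standard normal, with mean zero and bounded variance.

For $j\in W$, (G1) gives $|p_j-p_{j_0}|\le4n^{-1/3}$. By (G2),
$$u_j=\mathbf 1\{\xi+h_j/\nu+\gamma_j+o(1)<0\}.$$
The conditional expected loss of layer $j$ is therefore $\nu\psi_{\gamma_j}(h_j/\nu)+o(1)$. Chebyshev's inequality again makes this uniform in $h_j$.

*Step 3: Summing over layers.* If $W=[n]$, then $N=n-b$ and $\nu=1+o(1)$. The event $E$ and (G2) imply $(h_n-h_1)/\nu\ge1/40$. Pair the first $k$ layers with the last $k$ and apply (10). The average loss is at most $c_*-\kappa_0\eta+o(1)$.

If $W\ne[n]$, the interval $W$ misses an entire end block, so $w=|W|/n\le1-k/n$. Since $w\le1-y_{j_0}$ and $\tau\le1/2$, condition (3) gives
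$$N+b\ge n(1-y_{j_0})(1-y_{j_0}/2)\ge nw(1+w)/2.$$
The average loss is then at most
$$c_*\nu w+o(1)\le c_*\sqrt{\frac{2w}{1+w}}+o(1)\le c_*(1-\eta/4)+o(1).$$
Both bounds are below $c_*=\lim V_n/s$ by a fixed amount. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to show that the switching rule has $\mathbb EL\le V_n/s$. Every layer rule has $0\le L\le1/s$.

Suppose first that $d>1/10$. On $G\setminus E$, (G1) would give $p_n-p_1\le4n^{-1/3}$, and (G2) would then give $d\le1/20+o(1)$. So $G\subset E$ for large $n$. Lemma 4 yields
$$\mathbb EL\le V_n/s-2\kappa+\mathbb P(G^c)/s\le V_n/s.$$

Now suppose that $d\le1/10$, and put $\Delta=V_n/s-\mathbb EL_{\rm pool}$. By Lemma 3, $\Delta\ge cd^2/n^2$, and on $G$ the conditional expected pooled loss is at least $V_n/s-\Delta-\kappa$. By Lemma 4, switching on $G\cap E$ changes the conditional expected loss by at most $\Delta-\kappa$. Therefore
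$$\mathbb EL\le\frac{V_n}s-\Delta+(\Delta-\kappa)_++\frac{\mathbb P(E\setminus G)}s=\frac{V_n}s-\min\{\Delta,\kappa\}+\frac{\mathbb P(E\setminus G)}s.$$
For large $n$, the event $E$ requires at least four pilot demands in $(z_1,z_n]$. Hence $\mathbb P(E)\le(bsd)^4=O(nd^4)$, and
$$\mathbb P(E\setminus G)/s\le\sqrt{\mathbb P(E)\,\mathbb P(G^c)}\big/s=O(d^2n^{-4}).$$
For large $n$ this is at most $\min\{\Delta,\kappa\}$, uniformly over $d\in[0,1/10]$. ∎

## Appendix C. Proofs of Theorem 3 and Its Consequences

**Proof of Theorem 3.** We have $0<p_-<q<p_+<1$ and $1\le r\le n$. For large $n$ this follows from Lemma 1. When $\tau=0$ it holds for every $n$, because $\theta_n$ is an integer in $(0,n+1)$ and $\ell(p-q,g(p))$ vanishes exactly at $p\in\{0,q,1\}$.

Fix $y\in(0,1)$ and restrict demand to $\{0,y,1\}$. There are then finitely many possible records. By convexity of regret, we may replace a randomized order by its conditional mean, so policies form a compact cube. Losslessness thus gives a deterministic policy $A$ with regret at most $V_n$ for all these distributions.

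*Step 1: The policy on demands in $\{0,1\}$.* Let $Z$ count the zero demands, and let $\mathbb P_\pm$ be the laws with zero-probability $p_\pm$. Choose weights $\mu_\pm>0$ summing to one such that
$$\mu_+(p_+-q)\,\mathbb P_+(Z=r)=\mu_-(q-p_-)\,\mathbb P_-(Z=r).$$
The $\mu$-weighted regret of a rule on $\{0,1\}^n$ is affine in its orders. The likelihood ratio increases strictly in $Z$, so the coefficient of each order has the sign of $Z-r$. Hence $a(Z)$ minimizes the weighted regret, and the minimum is $V_n$.

It follows that $A$ is also a minimizer, with regret exactly $V_n$ under both laws. Therefore $A=1$ when $Z<r$, $A=0$ when $Z>r$, and the average of $A$ over $\{Z=r\}$ is $\lambda$.

*Step 2: Moving mass from $1$ to $y$.* For $0\le t\le n-1$, define
$$c_t=\sum_{i=1}^n\operatorname{avg}\big[A(D_i=1)-A(D_i=y)\big].$$
The average is over all arrangements of the other demands in $\{0,1\}$ with $t$ zeros. Observations with $x_i<y$ contribute nothing. Together with Step 1, this gives
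$$c_t\le\#\{i:x_i\ge y\},\qquad c_t\ge0\ \ (t<r),\qquad c_t\le0\ \ (t>r),\qquad c_r\le n\lambda,\tag{11}$$
where the last inequality applies if $r<n$.

Give $0,y,1$ the masses $p,\varepsilon,1-p-\varepsilon$, where $p\in\{p_-,p_+\}$. For small $\varepsilon$, the regret of $A$ is
$$\ell(p-q,A)+\varepsilon\big[(1-y)(A-\mathbf 1\{p<q\})-\Gamma(A,y)\big].$$
Its expectation equals $V_n$ at $\varepsilon=0$, so its right derivative there is nonpositive.

Let $f_\pm$ be the mass function of $\mathrm{Bin}(n-1,p_\pm)$. The derivative of $\mathbb EA$ at $\varepsilon=0$ is $-\sum_tc_tf_\pm(t)$. Since $p$ is an interior maximizer, $g(p)-\mathbf 1\{p<q\}=-(p-q)g'(p)$. Using (4) and Step 1, we obtain
$$(p_\pm-q)\Big[\sum_tc_tf_\pm(t)+(1-y)g'(p_\pm)\Big]\ge-\mathbb E_\pm\Gamma(A,y)\ge-\tau\,\mathbb P_\pm(Z=r).\tag{12}$$
Here $-g'(p_\pm)=n[(1-\lambda)f_\pm(r-1)+\lambda f_\pm(r)]$.

*Step 3: Parts 1 and 2.* Let $t_0=r-1$ if $\lambda\le1/2$, and $t_0=r$ otherwise. Put $B_\pm(t)=f_\pm(t)/f_\pm(t_0)$. Then
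$$B_+(t)/B_-(t)=\rho^{t-t_0},\qquad\rho=\frac{p_+(1-p_-)}{p_-(1-p_+)}>1.$$
By Lemma 1, both $|p_\pm-q|$ and $\rho-1$ are of order $n^{-1/2}$. Also $B_\pm(t)=1+O(n^{-1/2})$ when $|t-t_0|=1$, and $\mathbb P_\pm(Z=r)=O(f_\pm(t_0))$. Dividing (12) by $|p_\pm-q|f_\pm(t_0)$ gives
$$\sum_tc_tB_+(t)\ge n(1-y)-O(\tau\sqrt n),\qquad\sum_tc_tB_-(t)\le n(1-y)+O(\tau\sqrt n).\tag{13}$$
When $\tau=0$, the error terms here and in the rest of this step are exactly zero for every $n$.

Subtracting gives $\sum_tc_t(B_+(t)-B_-(t))\ge-O(\tau\sqrt n)$. By (11), every summand is nonpositive, except possibly the one with $t=r$ when $\lambda\le1/2$. That summand is at most $n\tau(B_+(r)-B_-(r))=O(\tau\sqrt n)$. Consequently
$$\sum_t|c_t|\,|B_+(t)-B_-(t)|=O(\tau\sqrt n).$$
For $t\ne t_0$ we have $|B_+(t)-B_-(t)|\ge(1-1/\rho)B_+(t)$. Hence $\sum_{t\ne t_0}|c_t|B_+(t)=O(\tau n)$. The first inequality in (13) now yields
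$$\#\{i:x_i\ge y\}\ \ge\ c_{t_0}\ \ge\ n(1-y)-C\tau n.\tag{14}$$
If $e_j>0$, take $y<j/n$ close enough to $j/n$ that the left side equals $n-j+1-e_j$. Then $e_j<1+C\tau n$. This proves parts 1 and 2.

*Step 4: Part 3.* Let $M$ inventories equal $1$, and take $y<1$ above all the others. Put $\varepsilon=1/(M+1)$. Let $F_\pm$ give $0,y,1$ the masses $p_\pm$, $(1-p_\pm)\varepsilon$ and $(1-p_\pm)(1-\varepsilon)$.

Given the set of zero demands, the record has the same law under $F_+$ and $F_-$. The conditional mean of $\min\{A,y\}/y$ is therefore a single rule on $\{0,1\}^n$. By Step 1, the interval $[0,y)$ in (1) contributes at least $yV_n$ to the weighted regret. The interval $[y,1)$ can thus contribute at most $(1-y)V_n$.

If $Z<r$ and no uncensored demand equals $y$, then $A=1$ by Step 1. Hence
$$V_n\ge\sum_\pm\mu_\pm\big(p_\pm-q+(1-p_\pm)\varepsilon\big)_+(1-\varepsilon)^M\,\mathbb P_\pm(Z<r).$$
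Here $(1-\varepsilon)^M\ge1/e$ and $\mathbb P_\pm(Z<r)\to\Phi(\mp h_*)>0$. Both $V_n$ and $|p_\pm-q|$ are $O(n^{-1/2})$. It follows that $\varepsilon=O(n^{-1/2})$. ∎

**Proof of Proposition 1.** Suppose that such a policy has worst-case regret $V_n$. The preceding proof applies to its conditional mean, so (14) gives $c_{t_0}\ge n(1-y)$.

Let $M<n$ inventories equal $1$, and take $y<1$ above all the others. Changing one demand from $1$ to $y$ changes no comparison $\mathbf 1\{D_i\le x_j\}$, so the law of the selected rank is unchanged. Each sales order statistic moves by at most $1-y$. Thus $c_{t_0}\le M(1-y)$, a contradiction. ∎

**Proof of Theorem 1.** Sufficiency is Theorem 2 with all $e_j=0$.

For necessity, let $t=\lfloor n(q_1+q_2)/2\rfloor$. By Lemma 1, $\theta_n(q_1)<t<\theta_n(q_2)$ for large $n$. The difference $V^+(t)-V^-(t)$ is continuous in $q$, positive at $q_1$ and negative at $q_2$. Some $q\in Q$ therefore has $\theta_n(q)=t$. At this fractile $\tau=0$, and part 1 of Theorem 3 gives (2). ∎

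**Proof of Corollary 1.** Condition (2) implies $\sum_ix_i\ge(n+1)/2$. Conversely, take $x_i=\max\{\eta,i/n\}$ for $i\le(1-\eta)n$, and $x_i=1$ otherwise. This design is regular, satisfies (2), and uses at most $(n+1)/2+\eta n$. Since $\eta$ is arbitrary, the first claim follows.

Now let the levels, in increasing order, have multiplicities $n_1,\dots,n_K$, some possibly zero. By (2), the total inventory is at least
$$\sum_{j=1}^Kn_j\,\frac{n_1+\dots+n_j}n=\frac{n^2+\sum_jn_j^2}{2n}\ge\frac{n(K+1)}{2K}.$$
Equal groups at the levels $1/K,2/K,\dots,1$ attain this bound. They satisfy (2) and are regular with $\eta=1/(K+2)$. ∎

**Proof of Corollary 2.** The lower bound is (14) with $y\downarrow x$. For the upper bound, put $x'=\lfloor nx\rfloor/n$. The shortfall is zero for $j\le nx$ and equals $(n-j+1-m)_+$ otherwise. Since $(1-y)(1-\tau y)$ decreases on $[0,1]$, condition (3) holds for
$$m=\lceil n(1-x')(1-\tau x')\rceil.$$
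This number satisfies both stated upper bounds. The design is regular with $\eta=\min\{x,1-x\}/2$, so Theorem 2 applies.

At $q=1/2$, we have $\tau=0$ for odd $n$ and $\tau=1/2$ for even $n$. For irrational $q$, Lemma 1 and the equidistribution of $nq$ modulo one show that both $0$ and $1/2$ are limit points of $\tau$. The remaining claims follow. ∎
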